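\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
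\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Gr}{Gr}

\title{Same Sharing, Different Singularity:\\ Exact Local Learning Coefficients at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks can have the same architecture, symmetry, and predictions and still differ in local Bayesian complexity. L\v{z}i\v{c}a\v{r}'s orbit-count theorem computes that complexity when the shared weights enter the logits affinely. We compute it when they enter through a product of any number of equivariant linear layers. For every finite group, every depth, and every weight setting, we determine the local learning coefficient and its multiplicity from the ranks of partial products. The coefficient is given by a quadratic minimization on an explicit polymatroid, and it equals half the local codimension of the set of exact fits. The minimizers form a positroid in each isotypic block, and the multiplicity is one plus the sum of the dimensions of the corresponding positroid varieties. Both invariants are computed by greedy procedures. Depth one recovers the orbit count. Even without symmetry, formulas valid at every weight setting were, to our knowledge, available only through depth two.
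\end{abstract}

\section{Introduction}

Consider a shared rule that is computed in several stages. If two stages each block a signal, then reopening one of them has no effect on the predictions. Reopening both does. The Fisher matrix misses such joint changes, but the Bayesian posterior depends on them. This paper asks for their exact contribution.

The contribution is described by two numbers. Near an exact fit, the weights with loss at most $\epsilon$ occupy volume of order $\epsilon^\lambda(\log 1/\epsilon)^{m-1}$, where $\lambda$ is the \emph{local learning coefficient} (LLC) and $m$ is its \emph{multiplicity}. L\v{z}i\v{c}a\v{r} \citep{lzicar} showed that the affine family of logits shared under a finite group $G$ has Fisher rank
\begin{equation}
 r_G=\#\big((\cX\times\cY)/G\big)-\#(\cX/G)
 \label{eq:orbit}
\end{equation}
and LLC $r_G/2$. That family is regular. For singular implementations, the same paper obtains the lower bound $\lambda\ge r/2$ in terms of the Fisher rank $r$. We replace this bound by exact values of $\lambda$ and $m$ for all deep linear implementations of sharing.

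\paragraph{A running example.}
Take four circular-convolution layers on $\Z_p$, with $p$ odd and two channels per layer. Let $E=\diag(1,0)$ and $F=\diag(0,1)$ act on the channels at every position. The weight settings $(E,F,F,E)$ and $(E,F,E,F)$ both compute zero. They have the same layer ranks, and both have Fisher rank zero. Half the orbit count is $2p$. We will find that both have $\lambda=3p/2$, and that their multiplicities are $(3p+5)/2$ and $2p+3$.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{The LLC at every weight setting.} Theorem~\ref{thm:main} computes $\lambda$ for arbitrary depth, hidden representations, and base weights, and identifies $2\lambda$ with a local codimension. It contains Eq.~\eqref{eq:orbit}, and it extends Treisman's pointwise theorem for two real layers \citep{treisman} to every depth and every finite group.
\item \textbf{The multiplicity at every weight setting.} Logarithmic factors are counted by nested families of optimal subnetworks (Proposition~\ref{prop:volume}). We find a longest family explicitly and relate its length to the dimension of a positroid variety (Proposition~\ref{prop:flags}). Neither the number of minimizers nor the length of their longest chain gives the right answer in general (Example~\ref{ex:chain}).
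\item \textbf{One proof for all representation types.} The volume estimates treat real, complex, and quaternionic blocks together and require no explicit resolution of singularities.
\end{itemize}

\paragraph{Why every weight setting?}
Aoyagi's formula for deep linear networks \citep{aoyagi} gives the global coefficient, which is the minimum of the LLC over all factorizations of a target. It assigns one value to all implementations of that target within an architecture. Comparing those implementations requires the value at each factorization separately.

\section{Deep shared charts and their blocks}
\label{sec:setup}

We use the finite-output setting of \citep{lzicar}. The sets $\cX$ and $\cY$ are finite, the input masses $\mu(x)$ are positive, and each target $q_x$ has full support. A finite group $G$ acts on $\cX\times\cY$, compatibly with an action on $\cX$, and preserves $q$. Let $\cL=\bigoplus_x\R^\cY/\R\one$ be the space of logits modulo offsets, $\cL^G$ its fixed subspace, and $z^*=[\log q]$. The loss
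\[
 K(z)=\sum_x\mu(x)\KL\big(q_x\,\|\,\softmax(z_x)\big)
\]
has a nondegenerate minimum at $z^*$. Indeed, its Hessian there is the form $v\mapsto\sum_x\mu(x)\operatorname{Var}_{q_x}(v_x)$.

For composable maps $A=(A_1,\dots,A_N)$, write $A_{(i,j]}=A_j\cdots A_{i+1}$, with $A_{(i,i]}$ the identity. An \emph{interval} is a set $(i,j]=\{i+1,\dots,j\}$ with $0\le i<j\le N$.

\begin{definition}[Deep $G$-shared chart]
Fix finite-dimensional real representations $V_0,\dots,V_N$ of $G$, an injective linear map $\Phi:\Hom_G(V_0,V_N)\to\cL^G$, and base weights $M_i\in\Hom_G(V_{i-1},V_i)$. The associated \emph{deep $G$-shared chart} is
\[
 \chi(A)=z^*+\Phi\big(A_{(0,N]}-M_{(0,N]}\big),\qquad A_i\in\Hom_G(V_{i-1},V_i),
\]
considered near $A=M$. Its \emph{active rank} $r$ is the rank of $\nabla^2(K\circ\chi)(M)$.
\end{definition}

The affine shared chart of \citep{lzicar} is the case $N=1$, $V_0=\R$, $V_1=\cL$. The usual equivariant network arises when $G$ acts on $\cX$ and $\cY$ separately: take $V_0=\R^\cX$ and $V_N=\R^\cY/\R\one$, and let $\Phi$ evaluate a map on one-hot inputs.

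We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants. The pair $(\lambda,m)$ of a nonnegative analytic germ $f$ at a zero is characterized, on any sufficiently small ball $O$, by either of
\begin{equation}
 \vol\{w\in O:f(w)\le\epsilon\}\asymp\epsilon^\lambda(\log1/\epsilon)^{m-1},
 \qquad
 \int_Oe^{-nf}\asymp n^{-\lambda}(\log n)^{m-1},
 \label{eq:llc}
\end{equation}
as $\epsilon\to0$ or $n\to\infty$ \citep{watanabe}. For $f\equiv0$ this gives $(0,1)$. The pair is unaffected by analytic coordinate changes, positive smooth priors, and passage to a comparable germ. For a sum of germs in disjoint variables the integral factors, so both $\lambda$ and $m-1$ add.

Let $\pi$ run over the irreducible real representations of $G$. The algebra $\D_\pi=\End_G(\pi)$ is $\R$, $\C$, or $\mathbb H$, of real dimension $\beta_\pi\in\{1,2,4\}$. The space $\Hom_G(\pi,V_i)$ is a right $\D_\pi$-vector space whose dimension $d_i^\pi$ is the multiplicity of $\pi$ in $V_i$. Each layer $A_i$ induces a $d_i^\pi\times d_{i-1}^\pi$ matrix $A_i^\pi$ over $\D_\pi$. We call the tuple $A^\pi$ a \emph{block}.

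\begin{lemma}[Standard reductions]
\label{lem:reduction}
Near $M$,
\[
 K(\chi(A))\asymp\sum_\pi\big\|A^\pi_{(0,N]}-M^\pi_{(0,N]}\big\|^2,
\]
and the blocks are independent variables. Suppose a block has widths $d_0,\dots,d_N$ and its base product has rank $\rho$. In suitable analytic coordinates, its summand is comparable to $\|y\|^2+\|A'_{(0,N]}\|^2$. Here $y$ has $\beta_\pi\rho(d_0+d_N-\rho)$ real coordinates, $A'$ has widths $d_i-\rho$, and the remaining coordinates do not appear. The base value $M'$ of $A'$ has product zero, and $\dim\ker M'_I=\dim\ker M^\pi_I$ for every interval $I$.
\end{lemma}

\begin{proof}[Proof sketch]
Schur's lemma separates the blocks. Block Gaussian elimination then removes the part of the signal that reaches the output. Appendix~\ref{app:reduction} gives the coordinates.
\end{proof}

\section{Measuring one block: kernel budgets and their cost}
\label{sec:block}

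Fix $\D\in\{\R,\C,\mathbb H\}$ and put $\beta=\dim_\R\D$. A \emph{network} is a tuple of matrices $M_i:\D^{d_{i-1}}\to\D^{d_i}$, $1\le i\le N$. Ranks and dimensions of subspaces are taken over $\D$. Put
\[
 \rho=\rank M_{(0,N]},\qquad \nu(I)=\dim\ker M_I.
\]
For a vector $e$, write $e(I)=\sum_{i\in I}e_i$, and let $\one_i$ be the $i$th unit vector.

\begin{definition}[Allocations and cost]
The \emph{allocations} of $M$ and their \emph{costs} are
\begin{align*}
 P(M)&=\big\{e\in\Z_{\ge0}^N:\ e(0,N]=d_0-\rho,\ \ e(I)\le\nu(I)\text{ for every interval }I\big\},\\
 c(e)&=\sum_{i=1}^Ne_i\big(d_i-\rho-e(i,N]\big).
\end{align*}
Let $P^*(M)$ be the set of allocations of least cost, and define
\begin{equation}
 \gamma(M)=\rho(d_0+d_N-\rho)+\min_{e\in P(M)}c(e).
 \label{eq:gamma}
\end{equation}
\end{definition}

\begin{definition}[Exchange count]
\label{def:sweep}
Let $e^{(0)}$ be the lexicographically largest element of $P^*(M)$. For $j=1,\dots,N$ in turn, set
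\[
 S_j=\big\{i<j:\ e^{(j-1)}-\one_i+\one_j\in P^*(M)\big\}.
\]
Put $e^{(j)}=e^{(j-1)}-\one_{\min S_j}+\one_j$ if $S_j\ne\emptyset$, and $e^{(j)}=e^{(j-1)}$ otherwise. Define
\begin{equation}
 \delta(M)=\sum_{j=1}^N|S_j|.
 \label{eq:delta}
\end{equation}
\end{definition}

\paragraph{How to read the definitions.}
An exact fit must discard $d_0-\rho$ input dimensions, and $e_i$ is the number discarded at layer $i$. Near $M$, the layers in $I$ can discard at most $\nu(I)$ dimensions between them. The cost counts the equations needed to impose these rank drops. The exchange count starts from the cheapest allocation that discards earliest. It then visits the layers in order and counts the ways of postponing one drop to the current layer at no extra cost.

Both quantities are easy to compute. Since the sum of the $e_i$ is fixed,
\begin{equation}
 c(e)=\sum_{i=1}^N\Big(\tfrac12e_i^2+(d_i-\rho)e_i\Big)-\tfrac12(d_0-\rho)^2.
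 \label{eq:separable}
\end{equation}
This function is separable and convex, and $P(M)$ is the set of integer bases of a polymatroid (Appendix~\ref{app:positroid}). The greedy algorithm therefore minimizes it \citep{fg}. Start from zero and repeatedly increase the coordinate with least $d_i+e_i$ among those that the interval inequalities allow. Breaking ties to the left produces $e^{(0)}$.

For comparison, we also record the known count for the rank of the differential of multiplication \citep{tkb}:
\begin{equation}
 \alpha(M)=\sum_{i=1}^N\rank M_{(0,i-1]}\,\rank M_{(i,N]}-\sum_{i=1}^{N-1}\rank M_{(0,i]}\,\rank M_{(i,N]}.
 \label{eq:alpha}
\end{equation}

\section{Which minimizers can coexist?}
\label{sec:flags}

Passing from $M$ to $M'$ in Lemma~\ref{lem:reduction} preserves the allocations and their costs. We therefore assume $\rho=0$ in this section.

Let $\cE=\{e\in\Z_{\ge0}^N:e(0,N]=d_0\}$, and let $u_i(e)=e(i,N]$ be the number of dimensions that survive layer $i$. Write $e\preceq e'$ when $u_i(e)\le u_i(e')$ for every $i$.

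\begin{definition}[Cuts and realized chains]
A \emph{cut of type $e\in\cE$} of a network $A$ is a tuple of subspaces $U_i\subseteq\D^{d_i}$, $0\le i\le N$, with
\[
 \dim U_i=u_i(e),\qquad A_iU_{i-1}\subseteq U_i.
\]
In particular, $U_0=\D^{d_0}$ and $U_N=0$. The network \emph{realizes} a chain $e^1\prec\dots\prec e^h$ if it has nested cuts $U^1\subseteq\dots\subseteq U^h$ of these types.
\end{definition}

A cut certifies that the product is zero. When the product is merely small, its partial products supply an approximate cut at each singular-value scale, and these cuts are nested. Each transition between two cheapest cuts can occur at a freely chosen scale, which contributes one logarithm.

\begin{proposition}[Volume from nested cuts]
\label{prop:volume}
Let $M$ have product zero. Let $h$ be the largest number of elements in a chain in $P^*(M)$ that $M$ realizes. Then the germ $\|A_{(0,N]}\|^2$ at $M$ has
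\[
 \lambda=\beta\gamma(M)/2,\qquad m=h.
\]
\end{proposition}

\begin{proof}[Proof sketch]
We sort networks by the dyadic sizes of the singular values of their partial products. Averaging over changes of basis bounds the volume of each class by its total cost. By compactness, any types that persist over many scales near $M$ must be realized together by $M$. Explicit boxes around a realized chain give the matching lower bound. Appendix~\ref{app:volume} proves both estimates.
\end{proof}

It remains to find $h$. A \emph{positroid} of rank $k$ on $\{1,\dots,N\}$ is the matroid of a real $k\times N$ matrix of rank $k$ whose maximal minors are nonnegative \citep{postnikov}. Its \emph{positroid variety} is the subvariety of the complex Grassmannian $\Gr(k,N)$ on which the Pl\"ucker coordinates of all nonbases vanish \citep{kls}.

\begin{proposition}[Longest realized chain]
\label{prop:flags}
Up to an integer translation, $P^*(M)$ is the set of indicator vectors of the bases of a positroid. If $\Pi(M)$ is its positroid variety, then
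\[
 h=1+\delta(M)=1+\dim_\C\Pi(M).
\]
\end{proposition}

\begin{proof}[Proof sketch]
The exchanges in Definition~\ref{def:sweep} produce a chain of $1+\delta$ minimizers, and we construct nested cuts that realize it. Conversely, a realized chain of length $h$ gives $h$ strictly nested irreducible subvarieties of $\Pi(M)$. Finally, a generic point of $\Pi(M)$ is determined by $\delta$ coefficients. Thus $\delta\le h-1\le\dim\Pi(M)\le\delta$. Appendix~\ref{app:flags} contains the full proof.
\end{proof}

\begin{example}[A chain that is not realized]
\label{ex:chain}
For $M=(E,F,F,E)$, the constraints are $e_i\le1$, $e_2+e_3\le1$, and $\sum_ie_i=2$. Written by their supports, the allocations are
\[
 12\prec13\prec14\prec24\prec34,
\]
and each has cost $3$. The exchange count starts at $12$ and finds $S_3=\{2\}$ and $S_4=\{1,3\}$. Hence $h=4$, although the five minimizers form a chain.

The obstruction can be seen directly. Cuts $U\subseteq U'$ of types $13$ and $24$ would have $U_1'=\D^2$, $U_2=U_2'$, and $U_3=0$. This would force $M_3M_2=0$, whereas $M_3M_2=F$.
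\end{example}

\section{Deep mechanisms with finite-group sharing}
\label{sec:main}

We now put the blocks together. The representation type of a block scales its contribution to $\lambda$ and has no effect on its contribution to $m$.

\begin{theorem}[Exact local complexity of deep sharing]
\label{thm:main}
Let $q$ be $G$-equivariant with full support, and let $\chi$ be a deep $G$-shared chart of any depth with arbitrary base weights $M$. Its active rank, local learning coefficient, and multiplicity are
\begin{equation}
 r=\sum_\pi\beta_\pi\,\alpha(M^\pi),\qquad
 \lambda=\frac12\sum_\pi\beta_\pi\,\gamma(M^\pi),\qquad
 m=1+\sum_\pi\delta(M^\pi),
 \label{eq:main}
\end{equation}
with $\gamma$, $\delta$, and $\alpha$ given by Eqs.~\eqref{eq:gamma}, \eqref{eq:delta}, and \eqref{eq:alpha}. Moreover, $2\lambda$ is the real local codimension at $M$ of $\{A:\chi(A)=z^*\}$, and $m-1=\sum_\pi\dim_\C\Pi(M^\pi)$.
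\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:reduction} splits the loss into a quadratic form and zero-product blocks in disjoint variables. Propositions~\ref{prop:volume} and~\ref{prop:flags} evaluate each block, and the contributions add. Appendix~\ref{app:main} completes the proof, including the rank and codimension statements.
\end{proof}

Three special cases connect the theorem with earlier formulas.

\paragraph{Depth one.}
The only allocation is $e_1=d_0-\rho$, so $\alpha=\gamma=d_0d_1$ and $\delta=0$. Hence $r=2\lambda=\dim\Hom_G(V_0,V_1)$. For $V_0=\R$ and $V_1=\cL$, this is $\dim\cL^G$, the orbit count in Eq.~\eqref{eq:orbit}.

\paragraph{Depth two.}
The allocations lie on a segment, so there are at most two minimizers, and $1+\delta$ is their number. For the trivial group, this is the situation of Treisman's Theorem A$'$ and Corollary B$'$ \citep{treisman}.

\paragraph{The origin.}
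Suppose $M=0$ and all widths equal $d$. Let $k$ be the remainder of $d$ modulo $N$. The minimizers are the vectors in $\cE$ whose entries differ by at most one, so $\Pi(M)=\Gr(k,N)$ and
\[
 \gamma=\frac{d^2}2+\frac{d^2+k(N-k)}{2N},\qquad\delta=k(N-k).
\]
Over $\R$, this recovers Aoyagi's coefficient and multiplicity for these widths \citep{aoyagi}.

\section{Cyclic convolution: five implementations of one prediction}
\label{sec:example}

Let $p$ be odd, $G=\Z_p$, $\cX=\Z_p\times\{1,2\}$, and $\cY=\cX\cup\{*\}$, where $G$ fixes the extra label. Subtracting the logit of $*$ identifies $\R^\cY/\R\one$ with $\R^\cX$. Take $q$ uniform, $N=4$, and $V_i=\R^\cX$ for every $i$. This is the running example, and its orbit count is $2(2p+1)-2=4p$.

There is one real block and there are $(p-1)/2$ complex blocks. If each base layer applies one $2\times2$ channel matrix at every position, then every block consists of those same matrices. Theorem~\ref{thm:main} gives $r=p\alpha$, $\lambda=p\gamma/2$, and $m=1+(p+1)\delta/2$.

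\begin{corollary}[Same sharing, different singularity]
\label{cor:table}
The following weight settings all predict $q$, and their invariants are as shown.
\begin{center}
\upshape
\begin{tabular}{llccc}
\toprule
Base weights & Cheapest allocations & $r$ & $\lambda$ & $m$\\
\midrule
$(0,I,I,I)$ & $(2,0,0,0)$ & $4p$ & $2p$ & $1$\\
$(E,F,I,I)$ & $(1,1,0,0)$ & $3p$ & $3p/2$ & $1$\\
$(0,I,I,0)$ & $(1,0,0,1)$ & $0$ & $3p/2$ & $1$\\
$(E,F,F,E)$ & $\one_i+\one_j$, $i<j$, $(i,j)\ne(2,3)$ & $0$ & $3p/2$ & $(3p+5)/2$\\
$(E,F,E,F)$ & $\one_i+\one_j$, $i<j$ & $0$ & $3p/2$ & $2p+3$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The theorem also measures the effect of sharing at points where the Fisher rank vanishes. Keep the weights $(E,F,F,E)$ and allow all $2p\times2p$ perturbations. There is now one real block, with constraints $e_i\le p$ and $e_2+e_3\le p$. A cheapest allocation has two entries $(p+1)/2$ and two entries $(p-1)/2$. Equation~\eqref{eq:separable} then gives $\lambda=(5p^2+1)/4$. Sharing thus lowers the LLC from quadratic to linear in $p$, although both charts have active rank zero.

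\section{Bayesian comparison of implementations}

In singular learning theory, the free energy of a small neighborhood of an exact fit satisfies
\[
 F_n=nL_n+\lambda\log n-(m-1)\log\log n+O_p(1),
\]
where $n$ is the sample size and $L_n$ is the empirical log loss of $q$ \citep{watanabe}. For deep shared charts with positive smooth priors, Theorem~\ref{thm:main} therefore determines every difference of local free energies up to $O_p(1)$. For example, the last row of Corollary~\ref{cor:table} is favored over the fourth by a Bayes factor of order $(\log n)^{(p+1)/2}$. These two implementations agree in predictions, layer ranks, tangent image, and LLC.

\section{Related work}

\paragraph{Implementation charts and sharing.}
The chart framework and the orbit count are due to L\v{z}i\v{c}a\v{r} \citep{lzicar}. Splitting equivariant linear maps by Schur's lemma is classical, and Kohn, Sattelberger, and Shahverdi \citep{kss} use such decompositions to study equivariant linear networks. The new part of Theorem~\ref{thm:main} is the pointwise analysis of each block.

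\paragraph{Global learning coefficients.}
Aoyagi and Watanabe \citep{aw} treated two real layers, and Aoyagi \citep{aoyagi} treated arbitrary depth. Pepin Lehalleur and Rim\'anyi \citep{lr} expressed the global codimension of the fiber through a quadratic integer program and matched it with Aoyagi's coefficient. Equation~\eqref{eq:gamma} is a local counterpart of their program, with the base point entering through the interval constraints. Tian \citep{tian} obtains small-ball asymptotics, with information on leading constants, for real and complex Gaussian products. The Grassmannian already appears in that work, which integrates over all weights at target zero.

\paragraph{Pointwise learning coefficients.}
The closest result is Treisman's \citep{treisman}. It gives the LLC, the multiplicity, and the codimension identity at every factorization of depth two, and a direct proof of the LLC at the origin in depth three. It also reports an independent depth-two computation, submitted for problem O70 of the MAIS list. Sorting matrices by singular-value scales, or by Smith exponents as in \citep{docampo}, is the method used there. We apply it to all partial products at once and use nested cuts to localize the estimate. The rank of the differential and the geometry of the rank strata are studied in \citep{tkb,sb,lr}.

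\paragraph{Polymatroids and positroids.}
The matroid structure of square-sum minimizers on a polymatroid is known; see Frank and Murota \citep{fm}. We use the polytope criterion for positroids in \citep{arw}, which builds on work of Lam and Postnikov, and the irreducibility theorem of Knutson, Lam, and Speyer \citep{kls}. Condition~\eqref{eq:antidiagonal} below parallels the antidiagonal description of standard monomials on positroid varieties by Almousa, Gao, and Huang \citep{agh}. That description guided Proposition~\ref{prop:flags}, although the proof does not invoke it.

\section{Limitations}

The layers are linear and range over all equivariant maps. Nonlinear activations, kernels of restricted support, and weights tied across different layers are not covered. The base point must fit a full-support target exactly. The formulas use exact ranks, so nearly degenerate weights may show the behavior of a neighboring stratum until the sample size is large. We determine the order of the sublevel volume and leave its leading constant open.

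\section{Conclusion}

The orbit count is the depth-one case of a formula that holds at every point of every equivariant linear network. The kernel dimensions of partial products define a small allocation problem. Its optimal value gives the learning coefficient, and the positroid of its optimal solutions gives the multiplicity. These values also provide exact test cases for LLC estimators away from the most degenerate factorization.

\appendix

\section{Proof of the reduction lemma}
\label{app:reduction}

Since $K$ has a nondegenerate minimum at $z^*$ and $\Phi$ is injective, $K(\chi(A))\asymp\|A_{(0,N]}-M_{(0,N]}\|^2$ near $M$. By complete reducibility and Schur's lemma, $A_i\mapsto(A_i^\pi)_\pi$ is a real-linear isomorphism onto the product of the full matrix spaces, and it respects composition. This proves the first statement.

Fix a block and omit $\pi$. Choose a complement $Y_0$ to $\ker M_{(0,N]}$ and put $Y_i=M_{(0,i]}Y_0$. Choose a complement $Y_N'$ to $Y_N$ and let $Y_i'$ be its preimage under $M_{(i,N]}$. Then $\D^{d_i}=Y_i\oplus Y_i'$, and in suitable bases $M_i=I_\rho\oplus M_i'$. The network $M'$ has product zero and the same kernel dimensions as $M$.

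For $A$ near $M$, put $L_0=I$ and factor successively
\[
 A_iL_{i-1}=L_iR_i,\qquad
 L_i=\begin{pmatrix}I&0\\X_i&I\end{pmatrix},\qquad
 R_i=\begin{pmatrix}P_i&Q_i\\0&A_i'\end{pmatrix}.
\]
Each factorization exists and is unique because the upper-left block is near $I_\rho$. The matrices $(X_i,P_i,Q_i,A_i')$ are analytic coordinates, with inverse $A_i=L_iR_iL_{i-1}^{-1}$. In these coordinates,
\[
 A_{(0,N]}=\begin{pmatrix}I&0\\X_N&I\end{pmatrix}\begin{pmatrix}P&Q\\0&A'_{(0,N]}\end{pmatrix},
\]
where $P=P_N\cdots P_1$, and $Q$ equals $P_N\cdots P_2Q_1$ plus a term that involves neither $P_1$ nor $Q_1$. We may thus replace the coordinates $(P_1,Q_1)$ by $(P,Q)$. The displayed product is a local diffeomorphism as a function of its four blocks, so
\[
 \|A_{(0,N]}-M_{(0,N]}\|^2\asymp\|X_N\|^2+\|P-I\|^2+\|Q\|^2+\|A'_{(0,N]}\|^2.
\]
The vector $y=(X_N,P-I,Q)$ has $\rho(d_0+d_N-\rho)$ entries in $\D$. \qed

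\section{Proof of the longest-chain proposition}
\label{app:flags}

Throughout this appendix $M$ has product zero. The real rank of a $\D$-linear map is $\beta$ times its rank. Hence the usual rank inequalities hold over $\D$. Also, on any real vector space of networks, the rank of a given partial product is maximal off a proper real algebraic subset.

For a type $e$ with $u_i(e)\le d_i$ for all $i$, and a choice of bases, let $J^e$ be the following network. Its $i$th layer sends the $a$th basis vector to the $a$th basis vector for $a\le u_i(e)$, and sends the others to zero. Since $u_i(e)$ is nonincreasing in $i$, the image of $J^e_{(0,i]}$ is spanned by the first $u_i(e)$ basis vectors.

\subsection{Constructing nested cuts}

\begin{lemma}
\label{lem:cuts}
The types of the cuts of $M$ are exactly the elements of $P(M)$. More generally, $M$ realizes a chain $e^1\prec\dots\prec e^h$ in $\cE$ provided that
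\begin{equation}
 \sum_{i\in I}e_i^{s_i}\le\nu(I)
 \label{eq:antidiagonal}
\end{equation}
for every interval $I$ and every nonincreasing sequence $(s_i)_{i\in I}$ in $\{1,\dots,h\}$.
\end{lemma}

\begin{proof}
If $U$ is a cut of type $e$, then $M_{(i,j]}$ maps $U_i$ into $U_j$. Its kernel therefore has dimension at least $u_i(e)-u_j(e)=e(i,j]$, so $e\in P(M)$.

Conversely, let $e\in P(M)$ and write $u_i=u_i(e)$. We construct a cut of type $e$ that also satisfies
\begin{equation}
 \nu'(i,j]:=\dim\big(U_i\cap\ker M_{(i,j]}\big)\ \ge\ \min_{0\le l\le i}\big(\nu(l,j]-e(l,i]\big)
 \qquad(i<j).
 \label{eq:greedy}
\end{equation}
For $U_0=\D^{d_0}$ this is an equality. Suppose $U_{i-1}$ has been constructed. Equation~\eqref{eq:greedy} and the inequalities $e(l,i]\le\nu(l,i]$ give $\nu'(i-1,i]\ge e_i$. Thus $W=M_iU_{i-1}$ has dimension at most $u_i$. We also have $u_i\le d_i$, because $u_N=0$ and $u_i\le\nu(i,N]$ for $i<N$. Refine
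\[
 W\subseteq W+\ker M_{(i,i+1]}\subseteq\dots\subseteq W+\ker M_{(i,N]}
\]
to a complete flag of $\D^{d_i}$, and let $U_i$ be its member of dimension $u_i$. Then $W\subseteq U_i$. For each $j>i$ there are two cases.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $U_i\supseteq W+\ker M_{(i,j]}$, then $\nu'(i,j]=\nu(i,j]$.
\item If $U_i\subseteq W+\ker M_{(i,j]}$, then $M_{(i,j]}U_i=M_{(i-1,j]}U_{i-1}$, so $\nu'(i,j]=\nu'(i-1,j]-e_i$.
\end{itemize}
In both cases Eq.~\eqref{eq:greedy} holds at $i$.

We prove the second statement by induction on $h$. The constant sequence $s_i=h$ shows that $e^h\in P(M)$. Let $U^h$ be the cut just constructed for $e=e^h$. The restriction of $M$ to $U^h$ is a zero-product network with input dimension $d_0$ and kernel dimensions $\nu'$. Take a nonincreasing sequence $(s_a)$ on $(i,j]$ with values less than $h$. For any $l\le i$, extend it by the value $h$ on $(l,i]$. Equation~\eqref{eq:antidiagonal} gives
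\[
 \sum_{a\in(i,j]}e_a^{s_a}\le\nu(l,j]-e^h(l,i].
\]
By Eq.~\eqref{eq:greedy}, the left side is at most $\nu'(i,j]$. So the restricted network realizes $e^1\prec\dots\prec e^{h-1}$. Its cuts are cuts of $M$ contained in $U^h$.
\end{proof}

The images $\im M_{(0,i]}$ form a cut, so $P(M)$ is nonempty.

\subsection{The minimizers form a positroid}
\label{app:positroid}

We use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item Consider a family of nonempty subsets of a finite set that contains the whole set and is closed under union and intersection of pairs that meet. Let $f$ be a nonnegative integer function on the family that is submodular on such pairs. Then $\{x\ge0:x(I)\le f(I)\text{ for all }I\}$ is an integral polymatroid \citep{edmonds}. If $e,e'$ are integer bases of an integral polymatroid and $e_i>e_i'$, then there is $j$ with $e_j<e_j'$ such that $e-\one_i+\one_j$ and $e'+\one_i-\one_j$ are both bases \citep[Chapter~4]{murota}.
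\item A matroid of rank $k$ is a positroid if and only if its base polytope can be described by $\sum_ix_i=k$ and upper bounds on sums over cyclic intervals \citep[Proposition~5.6]{arw}.
\item For a positroid, the subvariety of $\Gr(k,N)$ on which the Pl\"ucker coordinates of all nonbases vanish is irreducible \citep[Theorems~5.9 and~5.15]{kls}.
\end{enumerate}
By definition, a positroid variety contains a point whose matroid is exactly the given positroid. A strict inclusion of sets of bases therefore gives a strict inclusion of positroid varieties. By (F3), it also gives a strict inequality of dimensions.

\begin{lemma}
\label{lem:positroid}
There is $\underline e\in\Z^N$ with $P^*(M)\subseteq\underline e+\{0,1\}^N$. For every such $\underline e$, the sets $B$ with $\underline e+\one_B\in P^*(M)$ are the bases of a positroid.
\end{lemma}

\begin{proof}
For $i\le i'<j\le j'$, Frobenius' rank inequality says that
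\[
 \rank M_{(i,j']}+\rank M_{(i',j]}\ge\rank M_{(i,j]}+\rank M_{(i',j']}.
\]
Since $\nu(i,j]=d_i-\rank M_{(i,j]}$, the function $\nu$ is submodular on intervals that meet. The polymatroid given by (F1) has rank $d_0$, because $\nu(0,N]=d_0$ and $P(M)\ne\emptyset$. So $P(M)$ is its set of integer bases.

Take $e,e'\in P^*(M)$ with $e_i>e_i'$, and perform the exchange in (F1). By Eq.~\eqref{eq:separable}, the sum of the two costs changes by
\[
 2-(e_i-e_i')-(e_j'-e_j)\le0.
\]
Minimality forces equality. Hence $e_i-e_i'=1$, and both new vectors are minimizers. This proves the existence of $\underline e$ and the basis exchange axiom.

Let $Q\subseteq\R^N$ be defined by the linear constraints of $P(M)$ together with $\underline e_i\le x_i\le\underline e_i+1$. Every constraint bounds a sum over an interval, so the constraint matrix is totally unimodular and $Q$ has integer vertices. On $\underline e+\{0,1\}^N$, the separable function in Eq.~\eqref{eq:separable} agrees with an affine function. The convex hull of $P^*(M)$ is therefore a face of $Q$, and is described by upper and lower bounds on interval sums. The total sum is fixed, so a lower bound on an interval is an upper bound on the complementary cyclic interval. Now translate by $-\underline e$ and apply (F2).
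\end{proof}

Fix $\underline e$, identify minimizers with bases, and let $B_j$ correspond to $e^{(j)}$. Since $e^{(0)}$ is lexicographically largest, $B_0$ is the greedy basis: an element lies in $B_0$ exactly when it is not spanned by smaller elements.

The exchanges before step $j$ involve only elements smaller than $j$. Thus $B_{j-1}$ agrees with $B_0$ on $\{j,\dots,N\}$, and its elements below $j$ form a basis of $\{1,\dots,j-1\}$. If $j\in B_0$, it follows that $S_j=\emptyset$. If $j\notin B_0$, it follows that
\begin{equation}
 S_j\cup\{j\}\text{ is the unique circuit contained in }B_{j-1}\cup\{j\}.
 \label{eq:circuit}
\end{equation}

\subsection{Three inequalities}

\paragraph{Step 1: $h\ge1+\delta(M)$.}
Form a list of bases that begins with $B_0$. For $j=1,\dots,N$ in turn, append the bases $(B_{j-1}\setminus\{i\})\cup\{j\}$, with $i$ running through $S_j$ in decreasing order. Call these the bases of \emph{stage $j$}. A nonempty stage $j$ ends with $B_j$. Exchanging $i$ for $j$ adds one to $u_l$ exactly for $i\le l<j$. The list $B^1,\dots,B^{1+\delta}$ is therefore a strictly increasing chain.

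We check Eq.~\eqref{eq:antidiagonal} for this chain. Given $I$ and a nonincreasing sequence $(s_i)$, put
\[
 R=\{i\in I:i\in B^{s_i}\}.
\]
It suffices to show that $R$ is independent. In that case $R$ lies in some basis $B$, and
\[
 \sum_{i\in I}e_i^{s_i}=\underline e(I)+|R|\le\underline e(I)+|B\cap I|\le\nu(I).
\]

Suppose instead that $R$ contains a circuit $i_1<\dots<i_t=j$, and write $C_a=B^{s_{i_a}}$. Then $i_a\in C_a$, and the position of $C_a$ in the list is nonincreasing in $a$. We have $t\ge2$, because $j$ belongs to a basis. We have $j\notin B_0$, because smaller elements span $j$.

Since $j\in C_t$, the basis $C_t$ has stage at least $j$, and hence so does every $C_a$. In a basis of stage at least $j$, all elements smaller than $j$ come from $B_{j-1}$. The circuit therefore lies in $B_{j-1}\cup\{j\}$, and Eq.~\eqref{eq:circuit} gives $S_j=\{i_1,\dots,i_{t-1}\}$.

The element $i_1=\min S_j$ is absent from all bases of stage greater than $j$. So $C_1$ has stage exactly $j$, and hence so does every $C_a$. Let $i_{\phi(a)}$ be the element of $S_j$ that $C_a$ omits. By the ordering within stage $j$, the map $\phi:\{1,\dots,t\}\to\{1,\dots,t-1\}$ is nondecreasing. It therefore has a fixed point $a$. Then $i_a\notin C_a$, a contradiction.

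Thus $R$ is independent, and Lemma~\ref{lem:cuts} shows that $M$ realizes the chain.

\paragraph{Step 2: $h-1\le\dim\Pi(M)$.}
Let $U^1\subseteq\dots\subseteq U^h$ realize a chain $e^1\prec\dots\prec e^h$ in $P^*(M)$. Let $W_s$ be the real vector space of networks for which $U^s,\dots,U^h$ are all cuts. Then $M\in W_1\subseteq\dots\subseteq W_h$, and all these networks have product zero. Choose $M^s\in W_s$ at which every partial product has its maximal rank on $W_s$. The kernel dimensions are nonincreasing along $M,M^1,\dots,M^h$, so
\[
 P(M)\supseteq P(M^1)\supseteq\dots\supseteq P(M^h).
\]
These networks have the same cost function, and $P(M^s)$ contains the minimizer $e^s$. Hence $P^*(M^s)=P^*(M)\cap P(M^s)$.

In bases adapted to the nested cuts, $J^{e^s}$ belongs to $W_s$. Therefore $\rank M^s_{(0,i]}\ge u_i(e^s)$. Every $e\in P(M^s)$ then satisfies $e(0,i]\le d_0-u_i(e^s)$ for all $i$, which means $e\succeq e^s$. In particular, $e^{s-1}\notin P(M^s)$ for $s\ge2$. We obtain
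\[
 P^*(M)\supseteq P^*(M^1)\supsetneq\dots\supsetneq P^*(M^h)\ne\emptyset.
\]
By Lemma~\ref{lem:positroid}, applied with the same $\underline e$, all of these sets are positroids. The dimensions of their varieties drop at each of the $h-1$ strict inclusions.

\paragraph{Step 3: $\dim\Pi(M)\le\delta(M)$.}
The points of $\Pi(M)$ whose matroid is exactly $P^*(M)$ form a nonempty open subset, which is dense by (F3). Represent such a point by the matrix whose columns indexed by $B_0$ form the identity. By Eq.~\eqref{eq:circuit}, each other column $j$ is a linear combination of the earlier columns indexed by $S_j$. The open subset thus lies in the image of a morphism from $\C^{\delta(M)}$.

Together with Lemma~\ref{lem:positroid}, the three steps prove Proposition~\ref{prop:flags}. \qed

\section{Proof of the volume proposition}
\label{app:volume}

Matrix norms in this appendix are operator norms, and distances between networks are Euclidean. The singular value decomposition is available over all three algebras; see \citep{zhang} for $\mathbb H$. After rescaling the layers, we may assume $\|M_i\|<1$. Write $\gamma=\gamma(M)=\min_{P(M)}c$. We prove that for every sufficiently small ball $O$ around $M$, and for integers $T\to\infty$,
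\begin{equation}
 \vol\{A\in O:\|A_{(0,N]}\|\le2^{-T}\}\asymp2^{-\beta\gamma T}\,T^{h-1}.
 \label{eq:volume}
\end{equation}
This gives the proposition by Eq.~\eqref{eq:llc}, with $\epsilon=4^{-T}$. Implied constants never depend on $T$ or on the profiles defined next.

\subsection{Profiles}

A \emph{profile} $f$ is a sequence $f^1\preceq\dots\preceq f^T$ in $\cE$ with $u_i(f^t)\le d_i$ for all $i$ and $t$. For $1\le a\le d_i$, put
\[
 x_{i,a}=\#\{t:u_i(f^t)<a\},\qquad \Delta_i=\diag\big(2^{-x_{i,1}},\dots,2^{-x_{i,d_i}}\big).
\]
Then $x_{i,a}$ is nondecreasing in $a$, and $x_{i,a}<t$ holds exactly when $a\le u_i(f^t)$. Also $\Delta_0=I$ and $\Delta_N=2^{-T}I$. Counting the integers $t$ between two exponents gives
\begin{align*}
 \theta&:=\sum_{i=1}^N\sum_{a,b}(x_{i,a}-x_{i-1,b})_+=\sum_{t=1}^T\sum_{i=1}^Nu_{i-1}(f^t)\big(d_i-u_i(f^t)\big),\\
 \omega&:=\sum_{i=1}^N\sum_{a>b}(x_{i,a}-x_{i,b})=\sum_{t=1}^T\sum_{i=1}^Nu_i(f^t)\big(d_i-u_i(f^t)\big).
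\end{align*}
Consequently,
\begin{equation}
 \theta-\omega=\sum_{t=1}^Tc(f^t).
 \label{eq:totalcost}
\end{equation}
Changes of basis act on networks by $(g\cdot A)_i=g_iA_ig_{i-1}^{-1}$. Unitary and unitriangular changes of basis preserve volume.

\subsection{Upper bound}

\paragraph{The profile of a network.}
Suppose $\|A_i\|\le1$ for all $i$ and $\|A_{(0,N]}\|\le2^{-T}$. Let $\sigma_{i,a}$ be the $a$th largest singular value of $A_{(0,i]}$, padded with zeros. Since $\sigma_{i,a}\le\sigma_{i-1,a}$, the rule
\[
 u_i(f^t)=\#\{a:\sigma_{i,a}>2^{-t}\}
\]
defines a profile. Its exponents satisfy $\sigma_{i,a}\le2^{-x_{i,a}}$, and they satisfy $\sigma_{i,a}>2^{-x_{i,a}-1}$ whenever $x_{i,a}<T$. Let $\cA_f$ be the set of such networks with profile $f$.

For $A\in\cA_f$, take singular value decompositions $A_{(0,i]}=g_i\Sigma_iv_i^*$ and put $B=g^{-1}\cdot A$. Then $B_i\Sigma_{i-1}=\Sigma_iv_i^*v_{i-1}$, so $|(B_i)_{ab}|\,\sigma_{i-1,b}\le\sigma_{i,a}$. We combine this with $|(B_i)_{ab}|\le1$, which covers the case $x_{i-1,b}=T$, and obtain
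\begin{equation}
 |(B_i)_{ab}|\le2\cdot2^{-(x_{i,a}-x_{i-1,b})_+}.
 \label{eq:entries}
\end{equation}
Thus, with $\kappa=2\max_id_i$, the network $B$ belongs to
\[
 \cR(\kappa)=\big\{B:\ \|B_i\|\le1\text{ and }\|\Delta_i^{-1}B_i\Delta_{i-1}\|\le\kappa\text{ for all }i\big\}.
\]
Bounding each entry separately gives $\vol\cR(4\kappa)\lesssim2^{-\beta\theta}$.

\paragraph{The volume of one profile.}
Let $\Gamma$ be the product of the unitary groups of the spaces $\D^{d_i}$, with Haar probability measure. Put
\[
 \Omega=\big\{g\in\Gamma:\ \|\Delta_i^{-1}g_i^{\pm1}\Delta_i\|\le2\text{ for all }i\big\}.
\]
For a small constant $\eta_0$, this set contains $(\exp\Xi_i)_i$ whenever the $\Xi_i$ are skew-Hermitian and $|(\Xi_i)_{ab}|\le\eta_02^{-|x_{i,a}-x_{i,b}|}$. The exponential map is a diffeomorphism near zero, so $\operatorname{Haar}(\Omega)\gtrsim2^{-\beta\omega}$.

We have $\Omega\cdot\cR(\kappa)\subseteq\cR(4\kappa)$. For each $A\in\cA_f$, the set $\{g\in\Gamma:g\cdot A\in\cR(4\kappa)\}$ therefore contains a right translate of $\Omega$. Fubini's theorem gives $\vol(\cA_f)\operatorname{Haar}(\Omega)\le\vol\cR(4\kappa)$. By Eq.~\eqref{eq:totalcost},
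\begin{equation}
 \vol\cA_f\lesssim2^{-\beta\sum_tc(f^t)}.
 \label{eq:oneprofile}
\end{equation}

\paragraph{Localization at $M$.}
The set of networks that realize a given chain is either empty or the union of the $\Gamma$-translates of a linear subspace. It is closed because $\Gamma$ is compact. There are finitely many chains. Hence there is $\eta>0$ such that $M$ realizes every chain realized by some network within distance $2\eta$ of $M$. Take $O$ of radius less than $\eta$, and small enough that $\|A_i\|\le1$ on $O$.

Call a type \emph{frequent} in $f$ if it occurs at least $\tau$ times, where $\tau$ is a constant chosen below. If $e$ is frequent, $a>u_i(e)$, and $b\le u_{i-1}(e)$, then $x_{i,a}-x_{i-1,b}\ge\tau$. By Eq.~\eqref{eq:entries}, setting all such entries of $B$ to zero moves $B$ by $O(2^{-\tau})$. The resulting network has nested coordinate cuts of all the frequent types. Fix $\tau$ so that the displacement is less than $\eta$. Since $\Gamma$ acts isometrically, we conclude that if $\cA_f$ meets $O$, then $M$ realizes the chain of frequent types of $f$. By Lemma~\ref{lem:cuts}, these types all have cost at least $\gamma$. By the definition of $h$, at most $h$ of them have cost exactly $\gamma$.

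\paragraph{Summation.}
A profile is determined by the numbers $t_e$ of occurrences of each $e\in\cE$, which sum to $T$. The right side of Eq.~\eqref{eq:oneprofile} equals
\[
 2^{-\beta\gamma T}\prod_{e\in\cE}2^{-\beta t_e(c(e)-\gamma)}.
\]
We sum this over the profiles for which $\cA_f$ meets $O$. There are boundedly many choices for the set of frequent types and for the values $t_e<\tau$ of the other types, and the factors of those other types are bounded. Next fix the values $t_e$ of the frequent types with $c(e)>\gamma$. At most $h$ values remain and their sum is prescribed, so they can be chosen in at most $(T+1)^{h-1}$ ways. Finally, the sum over the values with $c(e)>\gamma$ is bounded by a product of convergent geometric series. This proves the upper bound in Eq.~\eqref{eq:volume}.

\subsection{Lower bound}

Choose nested cuts of $M$ with types $e^1\prec\dots\prec e^h$ in $P^*(M)$. After a unitary change of basis, $U_i^s$ is spanned by the first $u_i(e^s)$ coordinate vectors. Consider the profiles in which $e^s$ occurs $t_s\ge\tau$ times, where $\sum_st_s=T$ and $\tau$ is a new constant chosen below. For large $T$ there are $\gtrsim T^{h-1}$ such profiles. Each of them has
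\[
 x_{i,a}=t_1+\dots+t_{\ell(i,a)},\qquad\text{where }\ \ell(i,a)=\#\{s:u_i(e^s)<a\}.
\]
Call the entry $(a,b)$ of layer $i$ \emph{lower}, \emph{level}, or \emph{upper} according as $\ell(i,a)$ is greater than, equal to, or less than $\ell(i-1,b)$. This classification does not depend on the $t_s$. The lower entries of $M$ vanish, because the $U^s$ are cuts.

\paragraph{A box of nondegenerate networks.}
Put $w_i=u_i(e^h)$. Call a network $H$ \emph{nondegenerate} if, for every $i$, the first $w_i$ rows of $H_{(0,i]}$ form a matrix of rank $w_i$. The network $J^{e^h}$ is nondegenerate. Its upper entries vanish, since $\ell(i,a)\ge\ell(i-1,a)$. Nondegenerate networks are therefore dense among the networks whose upper entries vanish.

Fix a small $\eta>0$. Choose a nondegenerate $H^0$ whose upper entries vanish and whose other entries are within $\eta$ of those of $M$. Choose $0<\eta'<\eta$ so that every network entrywise within $\eta'$ of $H^0$ is nondegenerate. By compactness, the relevant matrices of rank $w_i$ then have uniformly bounded right inverses.

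For a network $B$, write $H_i=\Delta_i^{-1}B_i\Delta_{i-1}$. Let $\cG_f$ consist of those $B$ for which
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item the upper entries of $B$ are within $\eta$ of those of $M$, and
\item the level and lower entries of $H$ are within $\eta'$ of those of $H^0$.
\end{itemize}
Then $\vol\cG_f\asymp2^{-\beta\theta}$, and every $B\in\cG_f$ is entrywise within $2\eta$ of $M$. The upper entries of $H$ are $O(2^{-\tau})$. Fix $\tau$ so that they are smaller than $\eta'$, which makes $H$ nondegenerate with the uniform bounds above. Since $B_{(0,i]}=\Delta_iH_{(0,i]}$, we obtain
\begin{equation}
 \|B_{(0,N]}\|\lesssim2^{-T},\qquad\sigma_a\big(B_{(0,i]}\big)\asymp2^{-x_{i,a}}\quad(a\le w_i),
 \label{eq:singular}
\end{equation}
where $\sigma_a$ denotes the $a$th largest singular value. The upper estimates use the boundedness of $H$. The lower estimate follows by keeping the first $w_i$ rows and multiplying by the right inverse.

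\paragraph{Moving the box.}
Let $\Lambda$ be the group of tuples of lower unitriangular matrices with $g_0=I$ and $g_N=I$. Lebesgue measure on the entries is a Haar measure on $\Lambda$. Fix a compact neighborhood $\Lambda_0$ of the identity, and put $\cA_f'=\Lambda_0\cdot\cG_f$. If $\eta$ and $\Lambda_0$ are small enough, then $\cA_f'\subseteq O$ for all our profiles. The estimates in Eq.~\eqref{eq:singular} continue to hold on $\cA_f'$.

Suppose $g\in\Lambda_0^{-1}\Lambda_0$, and suppose both $B$ and $B'=g\cdot B$ lie in $\cG_f$. Then
\[
 \big(\Delta_i^{-1}g_i\Delta_i\big)H_{(0,i]}=H'_{(0,i]},
\]
and the right side is bounded. The columns $b>w_i$ of $\Delta_i^{-1}g_i\Delta_i$ are bounded, because $x_{i,b}=T$ for these columns. Subtracting their contribution and multiplying by the right inverse shows that the first $w_i$ columns are bounded too. Hence
\[
 |(g_i)_{ab}|\lesssim2^{-(x_{i,a}-x_{i,b})}\qquad(a>b).
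\]
These inequalities confine $g$ to a set $\Omega'\subseteq\Lambda$ of measure $\lesssim2^{-\beta\omega}$.

For fixed $A$, any two elements $g,g'$ of $\{g\in\Lambda_0:g^{-1}\cdot A\in\cG_f\}$ thus satisfy $g^{-1}g'\in\Omega'$. So this set lies in a left translate of $\Omega'$. By Fubini's theorem,
\[
 \vol(\Lambda_0)\vol(\cG_f)=\int_{\cA_f'}\vol\{g\in\Lambda_0:g^{-1}\cdot A\in\cG_f\}\,\mathrm dA\lesssim2^{-\beta\omega}\vol\cA_f'.
\]
Equation~\eqref{eq:totalcost} now gives $\vol\cA_f'\gtrsim2^{-\beta\gamma T}$.

\paragraph{Bounded overlap.}
For each $s<h$, choose $i$ with $u_i(e^s)<u_i(e^{s+1})$ and put $a=u_i(e^{s+1})$. Then $a\le w_i$ and $\ell(i,a)=s$. By Eq.~\eqref{eq:singular}, a network in $\cA_f'$ determines $t_1+\dots+t_s$ up to a bounded error. For fixed $T$, each network therefore lies in boundedly many of the sets $\cA_f'$. Their union has volume $\gtrsim2^{-\beta\gamma T}T^{h-1}$, and $\|A_{(0,N]}\|\lesssim2^{-T}$ on it. Shifting $T$ by a constant proves the lower bound in Eq.~\eqref{eq:volume}. \qed

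\section{Proof of the deep-sharing theorem}
\label{app:main}

\paragraph{Coefficient and multiplicity.}
Fix a block $M$ and its reduction $M'$ from Lemma~\ref{lem:reduction}. They have the same allocations, costs, and exchange count. The quadratic part has pair $\big(\beta\rho(d_0+d_N-\rho)/2,\,1\big)$. By Propositions~\ref{prop:volume} and~\ref{prop:flags}, the zero-product part has pair $\big(\beta\min c/2,\,1+\delta(M)\big)$, and $\delta(M)=\dim\Pi(M)$. Adding $\lambda$ and $m-1$ over both parts and over all blocks gives the stated formulas for $\lambda$ and $m$.

\paragraph{Local codimension.}
By Lemma~\ref{lem:reduction}, it suffices to treat one block with product zero. Its set of exact fits is the finite union of the semialgebraic sets
\[
 Z_e=\{A:\rank A_{(0,i]}=u_i(e)\text{ for all }i\},
\]
over types $e\in\cE$ with $u_i=u_i(e)\le d_i$. Given the earlier layers, the condition on $A_i$ is that its restriction to a subspace of dimension $u_{i-1}$ have rank $u_i$. This condition has real codimension $\beta(u_{i-1}-u_i)(d_i-u_i)$. Thus $Z_e$ has codimension $\beta c(e)$.

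Every network in $Z_e$ has a cut of type $e$, formed by the images of its partial products, and having such a cut is a closed condition. Conversely, the networks with a given cut of type $e$ form a vector space that contains $J^e$ in adapted bases, so $Z_e$ meets that space in a dense subset. By Lemma~\ref{lem:cuts}, $M$ therefore lies in the closure of $Z_e$ exactly when $e\in P(M)$. The local codimension is $\beta\min_{P(M)}c$, as required.

\paragraph{Active rank.}
The Hessian of $K$ at $z^*$ is positive definite and $\Phi$ is injective. By the chain rule, $r$ is the real rank of the differential of $A\mapsto A_{(0,N]}$ at $M$. In one block, varying layer $i$ produces exactly the maps that vanish on $\ker M_{(0,i-1]}$ and take values in $\im M_{(i,N]}$. These kernels form a flag, and so do these images.

In bases adapted to the two flags, layer $i$ thus contributes the matrices supported on a corner rectangle with $\rank M_{(0,i-1]}$ columns and $\rank M_{(i,N]}$ rows. The number of columns is nonincreasing in $i$, and the number of rows is nondecreasing. Rectangle $i+1$ therefore meets the union of the earlier rectangles in $\rank M_{(0,i]}\rank M_{(i,N]}$ entries. The union of all the rectangles has $\alpha(M)$ entries, each of real dimension $\beta$. Summing over the blocks completes the proof. \qed

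\end{document}
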